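# Which domains can hold an unbiased MCMC estimator?

Claude

*Autonomous unpublished manuscript*

We ask when an unbiased MCMC estimator of $\mu=\mathbb E_\pi(X)$ can be kept inside a given open set $O\subset\mathbb R^d$. The question comes from Wang [11], who estimates $g(\mu)$ by passing the estimator of Jacob, O'Leary, and Atchadé [5] to the multilevel method of Blanchet and Glynn [2]. The first assumption of [11] is that all averages of the MCMC outputs lie in the domain $O$ of $g$. These outputs are signed sums, so they can leave $O$ even when the chain does not. The extended version [10] moves single outputs out of a forbidden ball, but this does not control their averages.

We answer the question for chains with bounded states, accessed as black boxes, whose meeting time obeys a known geometric or polynomial tail bound. For every convex $O$, Theorem 1 gives a necessary and sufficient condition for an $O$-valued unbiased estimator with $l\ge2$ moments whose cost has $r\ge 1$ moments. Necessity holds for all adaptive procedures. Theorem 3 gives a local reduction to the convex case for any $O$ that is the interior of its closure.

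The answer depends on the shape of $O$ at infinity. Under a geometric tail bound, and for $w$ concave and increasing from $0$, Theorem 2 shows that finite expected cost is possible

- in $\{y>0,\ |x|<w(y)\}$ exactly when $\liminf_{y\to\infty}w(y)/\log y>0$;
- in its half $\{y>0,\ 0<x<w(y)\}$ exactly when $\int_1^\infty dy/(y\,w(y))<\infty$.

The closest earlier work concerns signs of scalar estimators and exact sampling. Jacob and Thiery [6] show that the sign of an unrestricted real-valued estimator cannot be removed. Our lower bound makes their rare-contamination coupling quantitative and applies it at all scales. Positive results for bounded inputs appear in [6] and in Lee, Doucet, and Łatuszyński [7]. Asmussen, Glynn, and Thorisson [1], Blanchet and Meng [3], and Flegal and Herbei [4] combine a known regeneration-time bound with a Bernoulli factory to sample $\pi$ exactly. An exact sample respects the domain, but that scheme has infinite expected cost (see [4, Remark 3]). We borrow this use of Bernoulli factories, and the random level of Rhee and Glynn [9]. We know of no earlier characterization of the possible domains.

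## Estimator

A *coupled chain* consists of an initial law $\pi_0$, a kernel $P$, and a coupling $\bar P$ of $P$ with itself that keeps equal states equal. Draw $X_0,Y_0\sim\pi_0$ independently, then $X_1\sim P(X_0,\cdot)$, and then $(X_{t+1},Y_t)\sim\bar P((X_t,Y_{t-1}),\cdot)$. Let $\pi$ be the limit law of $X_t$, and put

$$\tau=\inf\{t\ge1:X_t=Y_{t-1}\},\qquad \hat H=X_0+\sum_{t=1}^{\tau-1}(X_t-Y_{t-1}).$$

We work under the following conditions.

- **Assumption 1:** The states lie in a known compact convex set $K\subset\mathbb R^d$ with nonempty interior.
- **Assumption 2:** One of the following holds for all integers $t\ge1$, with known constants $C\ge1$ and $\rho\in(0,1)$ or $\kappa>1$:
$$\text{(G)}\quad \mathbb P(\tau>t)\le C\rho^{t-1},\qquad\qquad\text{(P)}\quad\mathbb P(\tau>t)\le Ct^{-\kappa}.$$
- **Assumption 3:** The set $O$ is open and convex, and $K\subset O\ne\mathbb R^d$.

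Below, "every chain" means every coupled chain satisfying Assumptions 1 and 2 with the given constants. For such chains $|\hat H-\mu|\le\tau\operatorname{diam}K$, and $\mathbb E\hat H=\mu$ by dominated convergence.

An *estimator* is a randomized procedure that calls samplers of $\pi_0$, $P(x,\cdot)$ and $\bar P((x,y),\cdot)$ at states of its own adaptive choice. It stops after an almost surely finite number $T$ of calls and returns $Z$. Other computation is free. It is *unbiased* if $Z$ is integrable and $\mathbb EZ=\mu$ on every chain.

Fix $o\in O$ and define the depth and the gauge

$$\operatorname{dep}(x)=\operatorname{dist}(x,O^c),\qquad \gamma(v)=\inf\{\lambda>0:o+v/\lambda\in O\}.$$

The depth is 1-Lipschitz, and it is concave on $O$. The gauge is continuous, subadditive and positively homogeneous, and $o+v\in O$ exactly when $\gamma(v)<1$. Under (G), put $\sigma_k=k$ and $\kappa=\infty$. Under (P), put $\sigma_k=2^{k/\kappa}$. For $l\ge2$ and $r\ge1$, let

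$$\beta=1-r(1-1/l)\le 1/l.$$

We say that $O$ satisfies **condition $\mathrm C(l,r)$** if there are points $c_0,c_1,\ldots$ with increments $v_k=c_k-c_{k-1}$ such that

$$\liminf_{k\to\infty}\frac{\operatorname{dep}(c_k)}{\sigma_k}>0,\qquad \sum_{k\ge1}\Big(2^{(r-1)k}\gamma(v_k)+2^{-\beta k}|v_k|\Big)<\infty.\tag{1}$$

Thus some path must move deep into $O$ while remaining short in two weighted senses. The condition does not involve $K$, $C$ or $\rho$. It does not depend on $o$ either: for $o'\in O$, convexity gives $\theta(O-o)\subset O-o'$ for some $\theta>0$, so any two gauges are comparable.

If $\beta\le0$, the sum in (1) makes $(c_k)$ bounded, which contradicts the depth condition. So (1) forces $\beta>0$. Kronecker's lemma and $\operatorname{dep}(c_k)=O(1+|c_k|)$ then give

$$|c_k|=o(2^{\beta k}),\qquad \beta>1/\kappa,\qquad\text{and hence}\qquad r<2\le l<\kappa.\tag{2}$$

The construction uses two lemmas.

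**Lemma 1.** *Suppose $\kappa>2$. Given $\theta,\varepsilon>0$, there is $n$ such that, on every chain, the average $\bar H$ of $n$ independent copies of $\hat H$ satisfies*

$$\mathbb P(|\bar H-\mu|\ge\theta\sigma_k)\le\varepsilon2^{-k}\qquad(k\ge1).$$

***Proof:*** Let $\xi=\hat H-\mu$ and $t=\theta\sigma_k\ge\theta$. All constants below are uniform over chains.

Under (G), Bernstein's inequality in each coordinate bounds the probability by $2d\exp(-cn\min(t,t^2))\le 2d\exp(-c'nk)$. This suffices for large $n$.

Under (P), we have $\mathbb P(|\xi|>x)=O(x^{-\kappa})$. Put $\xi'=\xi\,I(|\xi|\le nt)$. Truncation changes one of the $n$ terms with probability $O(n^{1-\kappa}t^{-\kappa})$. For large $n$, $|\mathbb E\xi'|\le\mathbb E|\xi|^2/(nt)\le t/2$. Moreover $\mathbb E|\xi'|^{2\kappa}=O((nt)^\kappa)$. Rosenthal's inequality of order $2\kappa$ and Markov's inequality now give

$$\mathbb P(|\bar H-\mu|\ge t)=O\big(n^{1-\kappa}t^{-\kappa}+n^{-\kappa}t^{-2\kappa}\big).$$

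Since $t^{-\kappa}=\theta^{-\kappa}2^{-k}$, the claim follows. ∎

**Lemma 2.** *Let $m\ge1$ be an integer. From flips of a coin with unknown bias $q\le1/(4m)$, one can produce $U\in[0,1]$ with $\mathbb EU=mq$. This takes $mG$ flips, where $\mathbb EG^2$ is bounded by an absolute constant.*

***Proof:*** A batch of $m$ flips contains a head with probability $p=1-(1-q)^m\le1/4$. The binomial series gives

$$mq=m\big(1-(1-p)^{1/m}\big)=\sum_{j\ge1}\alpha_jp^j,\qquad \alpha_j=\frac1j\prod_{i=1}^{j-1}\Big(1-\frac1{im}\Big)\in[0,1].$$

Nacu and Peres [8, Theorem 1 as restated in Section 3] simulate a $2p$-coin from a number of $p$-coins whose tail is exponential, uniformly in $p\in[0,1/4]$. Toss such coins until the first tail, and let $F$ count the heads. Then $U=\sum_{j\le F}\alpha_j2^{-j}$ lies in $[0,1]$ and has mean $mq$. The $j$th coin is needed with probability at most $2^{1-j}$, independently of its own cost. Minkowski's inequality therefore bounds $\|G\|_2$. ∎

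Now suppose that (1) holds. Translate so that $o=0$ is an interior point of $K$. After replacing finitely many $c_k$ by $0$, we have $c_0=0$ and, for some $\eta>0$,

$$\operatorname{dep}(c_k)\ge\eta\sigma_{k+1}\qquad(k\ge0).$$

Choose $a>0$ with $\gamma\le1-3a$ on $K$. For $k\ge1$ and an integer $M$, define

$$b_k=\gamma(v_k)+2^{-kr/l}|v_k|+4^{-k},\qquad z_k=\frac{v_k}{b_k},\qquad m_k=M2^k,\qquad h=\sum_{k\ge1}\frac{v_k}{m_k}.$$

By (1) and (2), the series for $h$ converges absolutely, and

$$\gamma(z_k)<1,\qquad |z_k|^l\le2^{kr},\qquad \sum_k b_k2^{(r-1)k}<\infty.\tag{3}$$

Take $M$ so large that $\sum_kb_k/m_k\le1$ and $-h\in O$. Take $n$ from Lemma 1 with $\theta=a\eta$ and $\varepsilon=1/(4M)$.

Write $\bar H=\Pi+R$, where $\Pi$ is the point of $K$ nearest to $\bar H$. Let $J$ be the least $k\ge0$ with $|R|<a\eta\sigma_{k+1}$. Since $\mu\in K$, we have $|R|\le|\bar H-\mu|$, and so

$$q_k:=\mathbb P(J\ge k)\le\frac1{4m_k}\qquad(k\ge1).$$

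Independently, draw a level $N$ with $\mathbb P(N=k)=b_k/m_k$ for $k\ge1$, and the remaining mass at $0$. If $N=k\ge1$, apply Lemma 2 with $m=m_k$ to fresh copies of the coin $I(J\ge k)$, obtaining $U$. If $N=0$, set $U=0$, $z_0=0$ and $m_0=0$. Return

$$Z=\bar H+a\big(c_J+(1-U)z_N-h\big).\tag{4}$$

The shift $c_J$ carries a large error to a part of $O$ that is wide enough for it. The last two terms cancel the mean of that shift. The construction uses only independent copies of $\hat H$, so it also applies to a $K$-valued function of a chain on any state space.

### Theorem 1:

*Under Assumptions 1 to 3, let $l\ge2$ and $r\ge1$. The following are equivalent.*

*(a) Some unbiased estimator takes values in $O$ and has $\mathbb E|Z|^l+\mathbb ET^r$ bounded over all chains.*

*(b) Some unbiased estimator takes values in the closure $\bar O$ and has $\mathbb E|Z|^l+\mathbb ET^r<\infty$ on each chain with $\tau\le2$ almost surely.*

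*(c) The set $O$ satisfies $\mathrm C(l,r)$.*

***Proof:***

Clearly (a) implies (b). To prove that (c) implies (a), we check the estimator (4).

**Unbiasedness.** We have $\mathbb Ec_J=\sum_kq_kv_k$, and

$$\mathbb E\big[(1-U)z_N\big]=\sum_{k\ge1}\frac{b_k}{m_k}(1-m_kq_k)\frac{v_k}{b_k}=h-\mathbb Ec_J.$$

Both series converge absolutely. Hence $\mathbb EZ=\mathbb E\bar H=\mu$.

**Range.** By the definition of $J$, we have $|R|/a<\operatorname{dep}(c_J)$, so $c_J+R/a\in O$. Therefore

$$\gamma(Z)\le\gamma(\Pi)+a\gamma(c_J+R/a)+a(1-U)\gamma(z_N)+a\gamma(-h)<1.$$

**Moments.** Since $\beta\le1/l$,

$$\|c_J\|_l\le\sum_k|v_k|q_k^{1/l}\le\sum_k2^{-\beta k}|v_k|<\infty.$$

The point $\Pi$ is bounded, and $|R|\le a(\operatorname{dep}(0)+|c_J|)$. By (3), $\mathbb E|z_N|^l\le M^{-1}\sum_kb_k2^{(r-1)k}<\infty$. None of these bounds depends on the chain.

**Cost.** The estimator uses $S=n(1+m_NG)$ copies of $\hat H$. By Lemma 2, (3) and $r<2$,

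$$\mathbb E(m_NG)^r=O\Big(\sum_kb_km_k^{r-1}\Big)<\infty.$$

Each copy costs $\tau+2$ calls, and $\mathbb E\tau^2$ is uniformly bounded because $\kappa>2$. The number $S$ is a randomized stopping time for the sequence of runs. Wald's second identity thus gives

$$\|T\|_r\le\mathbb E(\tau+2)\,\|S\|_r+(\mathbb ES\cdot\operatorname{Var}\tau)^{1/2}.$$

This proves (a).

It remains to prove that (b) implies (c). We build a family of chains with rarely visited traps, and read the path $(c_k)$ off the estimator.

**The chains.** Let $B\subset K$ be a closed ball of radius $\delta$ about $0$, and let $\nu$ be uniform on $B$. A *trap* has an integer length $s\ge1$ and a location $u\in B$.

- Under (G), a trap is a list of $s$ distinct points of $B$ with average $u$. Put $\Phi(s)=(2/\rho)^s$.
- Under (P), a trap is the single point $u$, which is given weight $s$. Points outside the traps have weight $1$. Put $\Phi(s)=(2\kappa s)^\kappa$.

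Fix countably many disjoint traps, with lengths $s_j$, such that for each $s$ the locations of the traps of length $s$ are dense in $B$. Let $e=(e_j)$ be nonnegative with $\sum_je_j\Phi(s_j)\le1$. Note that $\Phi(s)\ge\max(2,s)$.

The chain with parameter $e$ starts from $\nu$. Each transition draws a *proposal*, which is the first point of trap $j$ with probability $e_j$, and is otherwise drawn from $\nu$.

- Under (G), the chain moves from a non-final point of a list to the next point. From any other state it moves to the proposal.
- Under (P), it accepts the proposal when a uniform variable on $(0,1)$ is at most the proposed weight divided by the current weight. Otherwise it stays put.

The kernel $\bar P$ uses the same proposal and uniform variable for both coordinates. We check Assumption 2.

Under (G), let $L_i$ be the length of the trap proposed in the step that produces $X_i$, or $0$ if none is proposed. If $\tau>t+1$, then for each $1\le m\le t$ one of $X_m,Y_{m-1}$ is a non-final point of a list. Almost surely on this event, the intervals $[i,i+L_i)$ with $1\le i\le t$ cover $\{1,\ldots,t\}$, so $L_1+\cdots+L_t\ge t$. The $L_i$ are independent and $\mathbb E(2/\rho)^{L_i}\le2$. Markov's inequality gives $\mathbb P(\tau>t+1)\le\rho^t$.

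Under (P), $X_1$ is the first proposal and $Y_0$ has weight $1$. While $X$ keeps rejecting, all proposals are lighter than $X_1$, so the weight of $Y$ stays at most that of $X_1$. The next proposal accepted by $X$ is therefore accepted by $Y$ too. For $t\ge2$,

$$\mathbb P(\tau>t)\le\sum_je_j(1-1/s_j)^{t-1}\le\sum_je_j\exp\Big(-\frac t{2s_j}\Big)\le\sum_je_j\Phi(s_j)t^{-\kappa}\le t^{-\kappa}.$$

The *base chain* $e=0$ has $\tau\le2$ and mean $0$. Suppose instead that just one trap, of length $s$ and location $u$, has positive probability $\varepsilon\le1/\Phi(s)$. In both cases the limit law gives the trap and $\nu$ masses in the ratio $\varepsilon s:(1-\varepsilon)$, and it is uniform on the trap. Its mean is

$$\mu'=\frac{\varepsilon s\,u}{1-\varepsilon+\varepsilon s}.\tag{5}$$

**Comparing two runs.** Let $(Z,T)$ be the output and cost of the estimator in (b) on the base chain. Let $Z'$ be its output on the one-trap chain. Use the same randomness in both runs, and give each call an extra independent coin of bias $\varepsilon$. In the second run, a head replaces the proposal of that call, if it has one, by the first point of the trap.

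Let $A$ be the event that one of the first $T$ coins is a head. Off $A$, the runs coincide. The base run is independent of the coins, so given that run, $A$ has probability $\varepsilon T_\varepsilon$, where

$$T_\varepsilon=\sum_{i=0}^{T-1}(1-\varepsilon)^i\le\min(T,1/\varepsilon).$$

Unbiasedness on both chains gives $\mu'=\mathbb E[Z'I_A]-\varepsilon\,\mathbb E[ZT_\varepsilon]$. Since $\gamma(Z')\le1$, Jensen's inequality yields

$$\gamma\big(\mathbb E[ZT_\varepsilon]+\mu'/\varepsilon\big)\le\mathbb P(A)/\varepsilon\le\mathbb ET.\tag{6}$$

The vector $\mathbb E[ZT_\varepsilon]$ does not depend on which trap was chosen.

**The path.** Put $Q=1+\mathbb ET$, $c_0=0$, and

$$c_k=\mathbb E[ZT_{2^{-k}}]/Q\qquad(k\ge1).$$

For large $k$, take $\varepsilon=2^{-k}$ and the largest $s$ with $\Phi(s)\le2^k$. Then $s$ is of order $\sigma_k$, and the denominator in (5) is at most $2$. Inequality (6) holds for a dense set of $u\in B$, and hence for all $u\in B$. Since $\mathbb ET/Q<1$, we obtain

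$$\operatorname{dep}(c_k)\ge\frac{\delta s}{2Q}.\tag{7}$$

This is the depth condition in (1).

If $\beta\le0$, then $r\ge l/(l-1)$, and Hölder's inequality gives $|c_k|\le\mathbb E[|Z|T]<\infty$. This contradicts (7). So $0<\beta<1$ and $r<2$.

For $k\ge2$, let $\Delta_k=T_{2^{-k}}-T_{2^{1-k}}$. Since $T-T_\varepsilon\le\varepsilon T^2/2$, we have

$$0\le\Delta_k\le\min(2^k,2^{-k}T^2).$$

Splitting the sum at $2^k=T$ gives, for $|\theta|<1$,

$$\sum_{k\ge2}2^{\theta k}\Delta_k\le C_\theta T^{1+\theta}.$$

Now $Qv_k=\mathbb E[Z\Delta_k]$ and $\gamma(Z)\le1$, so $\gamma(v_k)\le\mathbb E\Delta_k$. Taking $\theta=r-1$ gives

$$\sum_{k\ge2}2^{(r-1)k}\gamma(v_k)\le C_{r-1}\,\mathbb ET^r.\tag{8}$$

Taking $\theta=-\beta$ and using $1-\beta=r(1-1/l)$ gives

$$\sum_{k\ge2}2^{-\beta k}|v_k|\le C_{-\beta}\,\mathbb E\big[|Z|T^{1-\beta}\big]\le C_{-\beta}\|Z\|_l(\mathbb ET^r)^{1-1/l}.$$

This proves (c). ∎

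The lower bound used only the trap chains, and it used $0\in O$ but not $K\subset O$. Under (P), these chains are independence Metropolis–Hastings samplers. Under (G), they are in general not reversible, and we claim no lower bound for estimators that need only be unbiased on reversible chains.

Next we ask only for finite expected cost. Call $O$ *attainable* if some $O$-valued unbiased estimator has $\mathbb ET<\infty$ on every chain. Let

$$w_O(t)=\max\{\operatorname{dep}(x):|x-o|\le t\}.$$

### Theorem 2:

*Suppose Assumptions 1 to 3 hold with the geometric bound (G).*

*(i) The set $O$ is attainable if and only if there are points $c_k$ and a constant $L>1$ with*

$$\liminf_k\frac{\operatorname{dep}(c_k)}k>0,\qquad\sum_k\gamma(v_k)<\infty,\qquad|c_k|\le L^k\quad(k\ge1).\tag{9}$$

*In that case, for each $l\ge2$, some $O$-valued unbiased estimator has $\mathbb E|Z|^l+\mathbb ET$ bounded over all chains.*

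*(ii) The condition $\liminf_{t\to\infty}w_O(t)/\log t>0$ is necessary for attainability. The condition $\int_1^\infty dt/(t\,w_O(t))<\infty$ is sufficient.*

*(iii) Both conditions in (ii) are sharp. Let $w$ be continuous, concave and nondecreasing on $[0,\infty)$, with $w(0)=0$ and $w(y)>0$ for $y>0$. Put*

$$O_1=\{y>0,\ |x|<w(y)\},\qquad O_2=\{y>0,\ 0<x<w(y)\}.$$

*Then $O_1$ is attainable exactly when $\liminf_{y\to\infty}w(y)/\log y>0$, and $O_2$ is attainable exactly when $\int_1^\infty dy/(y\,w(y))<\infty$.*

***Proof:***

(i) With $r=1$, the derivations of (7) and (8) need only $\mathbb E|Z|<\infty$ and $\mathbb ET<\infty$. The same path satisfies $|c_k|\le2^k\mathbb E|Z|$. This gives (9).

Conversely, given (9) and $l\ge2$, choose an integer $m$ with $2^{m/l}>L$. The slower path $c_{\lfloor k/m\rfloor}$ satisfies $\mathrm C(l,1)$, and Theorem 1 applies.

(ii) Take $o=0$. By (9), $w_O(L^k)\ge ck$ for some $c>0$ and all large $k$. Necessity follows because $w_O$ is nondecreasing.

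For sufficiency, choose $x_i$ with $|x_i|\le2^{2^i}$ and depth $d_i=w_O(2^{2^i})$. Cauchy condensation turns the integral condition into $\sum_i2^i/d_i<\infty$. Choose $i_0$ with $\sum_{i\ge i_0}2^i/d_i\le1$, and put

$$c_k=\sum_{i\ge i_0,\ 2^i\le k}\frac{2^i}{d_i}\,x_i.$$

This is a convex combination of $0$ and the $x_i$. Hence $|c_k|\le2^k$, and concavity gives $\operatorname{dep}(c_k)\ge k/2$ for $k\ge2^{i_0}$. Also $\sum_k\gamma(v_k)\le1$. So (9) holds.

(iii) In both sets, a point $(x,y)$ has depth at most $w(y)$. By (ii), logarithmic growth of $w$ is necessary for either set to be attainable.

In $O_1$, take $c_k=(0,2^k)$. Then $\gamma(v_k)=0$ and $\operatorname{dep}(c_k)\ge\min(w(2^{k-1}),2^{k-1})$. So logarithmic growth is also sufficient.

The set $O_2$ contains the rectangle $(0,w(y))\times(y,2y)$, and $w(y)=O(y)$ as $y\to\infty$. The integral condition for $w$ therefore implies the one for $w_{O_2}$, which proves sufficiency.

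Conversely, suppose (9) holds in $O_2$, and put $b_k=\gamma(v_k)+2^{-k}$. The point $o+v_k/b_k$ lies in $O_2$ and has norm at most $\Lambda^k$, for some fixed $\Lambda>1$. So the first coordinate of $v_k$ is at most $b_kW_k$, where $W_k=w(\Lambda^k)$.

In $O_2$ the depth is at most the first coordinate. Hence there are $c>0$ and $k_0$ with $\sum_{i\le k}b_iW_i\ge ck$ for $k\ge k_0$. Since $W_k$ increases to infinity, summation by parts gives

$$\infty>\sum_ib_i=\sum_k\Big(\frac1{W_k}-\frac1{W_{k+1}}\Big)\sum_{i\le k}b_iW_i\ \ge\ c\sum_{k\ge k_0}\frac1{W_k}.$$

Convergence of the last sum is equivalent to the integral condition. ∎

In particular, no convex domain lying between two parallel hyperplanes is attainable. The domain $\{y>e^{|x|}-1\}$ is attainable, while its right half is not. So the order of growth of $w_O$ alone cannot decide the question.

We now return to the domain assumption of [11], which concerns all averages and does not require convexity.

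### Theorem 3:

*Fix a tail bound as in Assumption 2, and let $l\ge2$ and $r\ge1$. Let $O\ne\mathbb R^d$ contain $0$ and be the interior of its closure. The following are equivalent.*

*(a) For some closed ball $K$ about $0$, there is an unbiased estimator such that, on every chain, $\mathbb E|Z|^l+\mathbb ET^r<\infty$ and all averages of independent copies of $Z$ lie in $O$ almost surely.*

*(b) The set $O$ contains an open convex neighborhood of $0$ that satisfies $\mathrm C(l,r)$.*

***Proof:***

Theorem 1 shows that (b) implies (a). Assume (a), and choose a trap parameter $e^*$ whose entries are all positive. Let $F$ be the closed convex hull of the support of $Z$ under $e^*$. An average of finitely many support points lies in the support of an average of independent copies, and hence in $\bar O$. Such averages are dense in $F$, so $F\subset\bar O$.

The proposal law for any $e$ is absolutely continuous with respect to that for $e^*$. The event $\{T\le t,\ Z\notin F\}$ depends on at most $t$ proposals and on other randomness whose law does not involve $e$. It is null under $e^*$, and hence under every $e$. Thus $Z\in F$ almost surely on all trap chains.

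It follows that $F$ contains all the means (5), so its interior $O'$ contains $0$. Also $O'\subset O$ and $\overline{O'}=F$. The lower bound in Theorem 1 shows that $O'$ satisfies $\mathrm C(l,r)$. ∎

When $g$ is smooth near $K$, one can avoid the domain assumption by redefining $g$ away from $K$. This does not help if the final estimate must also respect a constraint.

**Proposition 4.** *Under Assumptions 1 and 2, let $g:K\to\mathbb R^m$ be differentiable at an interior point $x_0$, with surjective derivative. Let $O'\ne\mathbb R^m$ be open and convex and contain $g(x_0)$, and let $l\ge2$, $r\ge1$. Suppose an $\overline{O'}$-valued estimator has mean $g(\mu)$ and $\mathbb E|Z|^l+\mathbb ET^r<\infty$ on every chain. Then $O'$ satisfies $\mathrm C(l,r)$.*

***Proof:*** Translate so that $x_0=0$ and $g(0)=0$. Inequality (6) holds with $g(\mu')$ in place of $\mu'$. For the choices made before (7), we have $\varepsilon s\to0$. So $O'$ contains the points

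$$c_k+t_k\big(Dg(0)u+o(1)\big),\qquad t_k=\frac{s}{Q(1-\varepsilon+\varepsilon s)},$$

where the error is uniform over a dense set of $u\in B$. Since $Dg(0)$ is onto, these points extend at least $ct_k$ beyond $c_k$ in every direction, for some $c>0$ and all large $k$. Their closed convex hull therefore contains the ball of radius $ct_k$ about $c_k$. This replaces (7), and the rest of the proof is unchanged. ∎

### Complexity and moments for two common domains

Finally we solve (1) explicitly in two cases. Recall that $1/\kappa=0$ under (G).

**Corollary 5.** *Under Assumptions 1 to 3, let $l\ge2$ and $r\ge1$. An $O$-valued unbiased estimator with $\mathbb E|Z|^l+\mathbb ET^r<\infty$ on every chain exists exactly when*

- *$r(1-1/l)<1-1/\kappa$, if $O$ is a cone, such as the positive orthant or the positive definite matrices;*
- *$r(1-1/l)<1-2/\kappa$, if $O=\{(x,\Sigma):\Sigma\succ xx^\top\}$ is the set of means and symmetric second-moment matrices with positive definite covariance.*

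***Proof:*** For a cone, necessity is (2). For sufficiency, fix $x\in O$ and take $c_k=\sigma_kx$. Then $\gamma(v_k)=0$ and $\operatorname{dep}(c_k)=\sigma_k\operatorname{dep}(x)$. The sum in (1) converges when $\beta>1/\kappa$.

In the second set, depth greater than $s$ at $(x,\Sigma)$ forces $\Sigma_{11}>(|x_1|+s)^2$. So (1) makes $|c_k|$ at least of order $\sigma_k^2$, and (2) gives $\beta>2/\kappa$. Conversely, $c_k=(0,\sigma_k^2I)$ has depth at least $\sigma_k/2$ and $\gamma(v_k)=0$. The sum in (1) converges when $\beta>2/\kappa$. ∎

Take $l=2$ and $r=1$. A positive definite estimate with finite variance and finite expected cost exists exactly when $\kappa>2$. A joint estimate of a mean and second moment whose implied covariance is positive definite needs $\kappa>4$. By (2), no convex $O\neq\mathbb R^d$ allows both the estimator and its cost to have finite variance on every chain, even under (G).
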